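# Solvability and complexity of the fixed point problem for nonself pseudocontractive mappings without boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a separable Hilbert space $H$. We consider continuous pseudocontractive mappings $T:C\to H$ that have a fixed point but satisfy no boundary condition, and we prove three characterizations. The resolvent path always converges to a fixed point if and only if $C$ is strictly convex. A fixed point can be selected measurably if and only if the exposed faces of $C$ are locally compact; otherwise every algorithm with Borel rules fails almost surely on some Lipschitzian $T$ with a unique fixed point. For bounded $C$ and 1-Lipschitzian $I-T$, every residual $\varepsilon>0$ can be reached in a bounded number of evaluations if and only if the thin caps of $C$ satisfy a uniform packing condition. In this last setting we give an explicit algorithm and prove it optimal, among randomized algorithms, on the infinite-dimensional ball and on certain $q$-uniformly convex bodies ($q>2$). The orders are $\varepsilon^{-1}\log(1/\varepsilon)$ and $\varepsilon^{1-q}$. On full-dimensional polytopes in $\mathbb R^d$, $d\ge3$, the optimal order is $\varepsilon^{-(d-2)/2}$ up to a logarithmic factor.

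*2020 Mathematics Subject Classification.* 47H05, 47H10, 47J25, 68Q17, 03E15.

*Key words and phrases.* Nonself pseudocontractive mapping, fixed point problem, variational inequality, exposed face, oracle complexity.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $T:C\to H$ we write $F=I-T$. The mapping $T$ is *pseudocontractive* when $F$ is monotone on $C$. The fixed point problem (shortly, FPP) asks for a point of
$$Fix(T)=\{p\in C: Fp=0\}. \tag{1.1}$$
The associated variational inequality problem (shortly, VIP) asks for a point of the larger set
$$Z(T)=\{z\in C:\langle Fz,y-z\rangle\ge0,\ \forall y\in C\}. \tag{1.2}$$
Many algorithms use the resolvent of Zegeye [23]. For $r>0$ and $w\in H$, the point $z=T_rw\in C$ is defined by
$$\langle rFz+z-w,\,y-z\rangle\ge0,\quad\forall y\in C. \tag{1.3}$$

The two problems coincide if $T(C)\subset C$ or, more generally, if $T$ is weakly inward. The convergence theory for pseudocontractions rests on conditions of this kind. We refer to Morales and Jung [16] and Chidume and Zegeye [7] for paths, to Yao et al. [21] for minimum-norm fixed points, and to Zegeye and Tufa [24] for explicit iterations with inward mappings. For nonexpansive mappings, Colao and Marino [8] combined inwardness with strict convexity of $C$, and Matsushita and Takahashi [15] obtained strong convergence with no boundary condition. For Lipschitzian $F$, a residual $\varepsilon$ in the VIP costs $O(1/\varepsilon)$ evaluations; see Diakonikolas [9], Yoon and Ryu [22], and Cai, Oikonomou and Zheng [5].

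Jung [12] combined the FPP with minimization and equilibrium problems. His theorems are stated for all continuous pseudocontractive $T:C\to H$, assuming only that a common solution exists. This generality is not available. Indeed, let
$$C=\mathbb R\times[0,\infty),\qquad F(z,y)=(2zy,\ 1-z^2). \tag{1.4}$$
Then $F$ is monotone on $C$ and $Fix(T)=\{(\pm1,0)\}$, whereas $T_r0=0$ for all $r$. If the other two problems are trivial and $x_1=0$, the sequences in [12, Corollaries 3.2 and 3.4] stay at $0\notin Fix(T)$.

This raises the question whether some other algorithm can dispense with boundary conditions, and at what cost. In this paper we answer it in terms of the shape of $C$, for mappings that have a fixed point and can be evaluated only on $C$.

- Resolvents solve the FPP exactly on strictly convex sets (Theorem 3.1).
- A measurable solution rule exists exactly when the exposed faces are locally compact. On the positive cone of $\ell^2$, for instance, no algorithm with Borel rules is always even weakly convergent to a fixed point (Theorem 3.2 and Corollary 3.3).
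- For bounded $C$ and 1-Lipschitzian $F$, we characterize the sets of finite complexity (Theorem 3.4) and bound the cost of one explicit algorithm by an integral (Theorem 3.5). We show that this bound is optimal in three infinite-dimensional cases (Theorem 3.6), and we find the exponent for polytopes (Theorem 3.7).

Several tools are borrowed. Lemma 2.3 is a constrained form of the recursive anchoring of Chen and Luo [6], which follows Allen-Zhu [1]. Lower bounds by chains of hidden directions come from [17, 20], and shifts of the kind used in Theorem 3.6 appear in [18, 25]. The net in Theorem 3.7 follows Dudley [10] and Bronshtein and Ivanov [4]. What we add is a way to hide the fixed point in the normal component of $F$, which the VIP does not control.

## 2. Preliminaries and Lemmas

We write $P_C$ for the metric projection and $N_C(x)$ for the outward normal cone. For a unit vector $u$ and $h\ge0$, the set
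$$\{x\in C:\langle u,y-x\rangle\le h,\ \forall y\in C\}$$
is a *cap of depth $h$*. For $h=0$ it is an *exposed face*, possibly $C$ itself. We call $C$ *strictly convex* if no exposed face contains two points.

Let $\mathcal P(C)$ be the class of continuous pseudocontractive $T:C\to H$ with $Fix(T)\ne\emptyset$. Let $\mathcal P_1(C)$ be the subclass for which $F$ is 1-Lipschitzian. An $L$-Lipschitzian $F$ is reduced to this case by dividing by $L$. Replacing $C$ by $\lambda C+a$ and $F$ by $\lambda F((\cdot-a)/\lambda)$, with $\lambda>0$, preserves both classes and multiplies residuals by $\lambda$.

An *algorithm* knows $C$ and evaluates $T$ at successive points of $C$. Each query and each output is a Borel function of the earlier answers and of a uniform random seed $\omega\in[0,1]$. Let $Q_C(\varepsilon)$ be the least $n$ such that some algorithm, using at most $n$ evaluations, returns for every $T\in\mathcal P_1(C)$ a point $x\in C$ that satisfies $\|x-Tx\|\le\varepsilon$ with probability at least $1/2$. All our upper bounds use deterministic algorithms.

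We give $\mathcal P(C)$ the $\sigma$-algebra generated by the evaluations $T\mapsto Tx$. A *method* is any sequence of measurable mappings $x_n:\mathcal P(C)\times[0,1]\to H$.

**Lemma 2.1.** *Let $T\in\mathcal P(C)$.*

(i) *$Z(T)$ is closed and convex, $T_r$ is firmly nonexpansive, $Fix(T_r)=Z(T)$, and $T_rw\to P_{Z(T)}w$ as $r\to\infty$.*

(ii) *If $z\in Z(T)$ and $Fz\neq0$, then $Z(T)$ lies in an exposed face of $C$.*

(iii) *The mapping $(T,r,w)\mapsto T_rw$ is measurable.*

*Proof.* The operator $F+N_C$ is maximal monotone [19, Theorem 3], and $T_r$ is its resolvent. So (i) is standard [2, Chapter 23]. For $z'\in Z(T)$ we have $0\le\langle Fz,z'-z\rangle\le\langle Fz',z'-z\rangle\le0$, which gives (ii).

For (iii), put $G=rF+I-w$, $z=T_rw$ and
$$\Gamma(x)=\max_{y\in C}\{\langle Gx,x-y\rangle-\tfrac12\|x-y\|^2\},\quad x\in C.$$
The maximum is attained at $P_C(x-Gx)$, so $\Gamma$ is continuous. Taking $y=z$ and using strong monotonicity, we get
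$$\Gamma(x)\ge\tfrac12\|x-z\|^2,\qquad \Gamma(z)=0. \tag{2.1}$$
The first point of a fixed dense sequence in $C$ at which $\Gamma<1/k$ is measurable in $(T,r,w)$, and it tends to $z$ as $k\to\infty$. □

By continuity, $(T,x)\mapsto Tx$ is also measurable. Thus every iteration built by Borel operations from values of $T$, exact resolvents and random choices is a method.

A *tree* is a set of finite sequences in $\mathbb N$ that is closed under taking initial segments. The trees form a compact metrizable space $Tr$ in the product topology. We write $[\tau]\subset\mathbb N^{\mathbb N}$ for the set of infinite branches of $\tau$.

**Lemma 2.2.** *Let $Y$ be a nonempty Polish space.*

(i) *If $Y$ is not $\sigma$-compact, it has a closed subset homeomorphic to $\mathbb N^{\mathbb N}$.*

(ii) *A measurable mapping from any subset of a measurable space into $Y$ extends measurably to the whole space.*

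(iii) *Let $\Phi$ map a measurable space to the nonempty closed subsets of $Y$. If $\{\xi:\Phi(\xi)\cap U\ne\emptyset\}$ is measurable for each open $U$, then $\Phi$ has a measurable selection.*

(iv) *No Borel subset of $Tr$ contains all trees with exactly one infinite branch and omits all trees with none.*

*Proof.* Parts (i)–(iii) are [13, Theorems 7.10, 12.2 and 12.13]. Part (iv) is also known (see [3]); we recall the argument.

Suppose that $B$ is such a set, and let $A\subset2^{\mathbb N}$ be Borel. By [13, Theorem 13.7], $A$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$. Hence $A$ is the injective projection of a closed set $D\subset2^{\mathbb N}\times\mathbb N^{\mathbb N}$. Let $\tau(a)$ consist of the sequences $s$ for which $(a|_{|s|},s)$ extends to a point of $D$. Then $a\mapsto\tau(a)$ is continuous, and $[\tau(a)]$ is the section of $D$ at $a$. So $A=\tau^{-1}(B)$. All Borel sets would therefore have rank at most that of $B$, contrary to [13, Theorem 22.4]. □

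**Lemma 2.3.** *Given $T\in\mathcal P_1(C)$, $a\in C$ and $r>0$, a deterministic procedure $\mathcal A(a,r)$ returns $x\in C$ and $\nu\in N_C(x)$ with $\|Fx+\nu\|\le r$. For every $p\in Fix(T)$ it uses at most $c(1+\|a-p\|/r)$ evaluations, where $c$ is absolute.*

*Proof.* Fix $m\ge1$. Put $D=\|a-p\|$, $a_0=a$, $z_0=p$, $G_0=F$ and
$$\mu_k=2^{k-m},\qquad G_k=G_{k-1}+\mu_k(I-a_{k-1}),\qquad 1\le k\le m .$$
The mapping $G_k$ is 3-Lipschitzian and $\mu_k$-strongly monotone. Let $z_k$ solve its variational inequality on $C$. We obtain $a_k$ from $a_{k-1}$ by $\lceil18/\mu_k\rceil$ extragradient steps [14],
$$v'=P_C(v-\tfrac16G_kv),\qquad v^+=P_C(v-\tfrac16G_kv').$$
The two projection inequalities give
$$\|v^+-z_k\|^2\le\|v-z_k\|^2-\tfrac34\|v-v'\|^2-\tfrac{\mu_k}3\|v'-z_k\|^2\le(1-\tfrac{\mu_k}6)\|v-z_k\|^2 .$$
Hence $\|a_k-z_k\|\le\frac14\|a_{k-1}-z_k\|$. Since $z_k$ is a resolvent of $G_{k-1}+N_C$ evaluated at $a_{k-1}$,
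$$\|z_k-a_{k-1}\|^2+\|z_k-z_{k-1}\|^2\le\|a_{k-1}-z_{k-1}\|^2 .$$
It follows that $\|a_k-z_k\|\le4^{-k}D$ and $\|z_m-a_{k-1}\|\le\sum_{j\ge k}4^{1-j}D=\frac{16}3\,4^{-k}D$.

Set $x=P_C(a_m-G_ma_m)$ and $\nu=a_m-G_ma_m-x\in N_C(x)$. Then $\|x-z_m\|\le4\cdot4^{-m}D$ and $\|G_mx+\nu\|\le4\|x-a_m\|\le20\cdot4^{-m}D$. Therefore
$$\|Fx+\nu\|\le20\cdot4^{-m}D+\sum_{k=1}^m\mu_k\cdot10\cdot4^{-k}D\le20\cdot2^{-m}D .$$
The cost is $O(2^m)$. The procedure tries $m=1,2,\dots$ until $\|Fx+\nu\|\le r$. □

The next two constructions use the fact that $(\nabla_1\Psi,-\nabla_2\Psi)$ is monotone when $\Psi$ is a $C^1$ convex-concave function. For a closed hyperplane $H_0$ through $0$, we write $H=H_0\oplus\mathbb R$ and $H^+=H_0\times[0,\infty)$. We call $b:H_0\to[0,1]$ *admissible* if it is differentiable, $\|\nabla b\|\le1$, and $\nabla b$ is 1-Lipschitzian.

**Lemma 2.4.** *For each admissible $b$ there is a monotone $L_0$-Lipschitzian mapping $F_b:H^+\to H$, with $L_0$ absolute, such that:*

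(i) *the zeros of $F_b$ are the points $(z,0)$ with $\|z\|=1$ and $b(z)=0$;*

(ii) *$b(z)\le2\|F_b(z,y)\|$;*

(iii) *$F_b(z,y)$ is a fixed continuous function of $(z,y,b(z),\nabla b(z))$, and $F_0(0,0)=(0,\frac12)$.*

*Proof.* Fix a smooth function $\zeta$ with $\zeta(s)=s$ for $s\le4$ and $\zeta$ constant for $s\ge5$. Put
$$g(z)=\tfrac12\bigl(1-\zeta(\|z\|^2)\bigr)+b(z),\qquad d(z)=(\|z\|-1)_+ .$$
Let $K\ge1$ be an absolute bound for $|g|$, $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$. Consider
$$\Psi(z,y)=Kd(z)^2-(1-e^{-y})g(z)-\tfrac K2y^2,\qquad y\ge0 .$$
It is concave in $y$ because $|g|\le K$. It is convex in $z$ along every line, because $g$ is concave for $\|z\|\le2$ and the Hessian of $Kd^2$ is at least $KI$ for $\|z\|\ge2$. With $P$ the projection onto the unit ball of $H_0$, its saddle mapping is
$$F_b=(F',F'')=\bigl(2K(z-Pz)-(1-e^{-y})\nabla g(z),\ \ e^{-y}g(z)+Ky\bigr).$$
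This mapping is monotone, has an absolute Lipschitz constant, and satisfies (iii).

For $1\le\|z\|\le2$ we have $\langle\nabla g(z),z\rangle\le0$, so $\|F'\|\ge2d(z)$. For $\|z\|\ge2$ we have $\|F'\|\ge K\ge1$. Thus every zero has $\|z\|\le1$. There $g\ge0$, and $F''=0$ exactly when $y=g(z)=0$, in which case also $F'=0$. This proves (i).

Part (ii) is clear for $\|z\|\ge2$. For $\|z\|\le2$ it follows from $F''\ge g\ge b-\frac32d$ and $\|F'\|\ge2d$. □

**Lemma 2.5.** *There are an absolute constant $L_1\ge1$ and an $L_1$-Lipschitzian mapping $W=(W_1,W_2):\mathbb R\times[-1,\infty)\to\mathbb R^2$ such that:*

(i) *$W(1,0)=0$, and $W(s,w)=(0,1)$ for $s\le\frac12$;*

(ii) *if $0\le h\le1$ and $\beta\ge L_1h$, then $W(s,w)+(\beta(s-\frac12)_+,0)$ is monotone on $\mathbb R\times[-h,\infty)$.*

*Proof.* Take a $C^2$ function $\alpha:\mathbb R\to[0,2]$ with bounded first and second derivatives that vanishes on $(-\infty,\frac12]$, is convex on $(-\infty,1]$, and has $\alpha(1)=1$. Let $K_1=\sup|\alpha''|$. Put $\chi(w)=w$ for $w\le0$ and $\chi(w)=\tanh w$ for $w\ge0$. Define
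$$\psi(s,w)=\alpha(s)\chi(w)+\tfrac{K_1}2(s-1)_+^2-w,\qquad W=(\psi_s,-\psi_w).$$
Then $W$ is Lipschitzian, (i) holds, and $\psi$ is concave in $w$. For $w\ge-h$ we have $\psi_{ss}\ge-K_1h$ when $\frac12<s<1$, and $\psi_{ss}\ge0$ when $s<\frac12$ or $s>1$. So (ii) holds for any Lipschitz constant $L_1\ge\max\{1,K_1\}$. □

**Lemma 2.6.** *Let $T\in\mathcal P_1(C)$ and sets $B_1,\dots,B_{n+1}\subset C$ depend measurably on discrete random variables $\xi_1,\xi_2,\dots$. Suppose that:*

(i) *for $j\le n$, $F$ agrees on $B_j$ with a mapping $F^j:C\to H$ determined by $\xi_1,\dots,\xi_j$;*

(ii) *$\mathbb P(x\notin B_j\mid\xi_1,\dots,\xi_{j-1})\le\frac1{4(n+1)}$ for every $x\in C$ and $j\le n+1$;*

(iii) *$\|Fx\|>\varepsilon$ on $B_{n+1}$.*

*Then every algorithm with $n$ evaluations succeeds with probability at most $1/4$ on some realization of $T$. In particular, $Q_C(\varepsilon)>n$.*

*Proof.* Fix the seed and answer the $j$th query $x^j$ by means of $F^j$. Call the output $x^{n+1}$. Each $x^j$ depends only on $\xi_1,\dots,\xi_{j-1}$. So with probability at least $3/4$ we have $x^j\in B_j$ for all $j$. In that event the simulated run is the true run, and it fails. Now average over the seed. □

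## 3. Main results

We first determine when resolvents solve the FPP (1.1).

**Theorem 3.1.** *The following are equivalent:*

(a) *$C$ is strictly convex;*

(b) *$Fix(T)=Z(T)$ for all $T\in\mathcal P(C)$;*

(c) *for all $T\in\mathcal P(C)$ and $w\in H$, $T_rw$ converges strongly to a fixed point of $T$ as $r\to\infty$;*

(d) *$Fix(T)$ is convex for all $T\in\mathcal P(C)$.*

*Proof.* If $z\in Z(T)\setminus Fix(T)$ and $p\in Fix(T)$, then $z$ and $p$ lie in one exposed face by Lemma 2.1(ii). So (a) implies (b). By Lemma 2.1(i), (b) implies (c) and (d).

If (a) fails, we may assume that $C\subset H^+$ and $(\pm v,0)\in C$ with $\|v\|=1$. Let $T=I-F_0$ on $C$, with $F_0$ from Lemma 2.4. The points $(\pm v,0)$ are fixed, and their midpoint $0$ belongs to $Z(T)\setminus Fix(T)$. Since $T_r0=0$, both (c) and (d) fail. □

Next we allow arbitrary methods.

**Theorem 3.2.** *The following are equivalent:*

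(a) *every exposed face of $C$ is locally compact in the norm topology;*

(b) *there is a measurable $\sigma:\mathcal P(C)\to C$ with $\sigma(T)\in Fix(T)$ for all $T$;*

(c) *there is a method such that, for each $T\in\mathcal P_1(C)$ with exactly one fixed point $p$, the sequence $x_n(T,\omega)$ converges weakly to $p$ with positive probability.*

*Proof.* If one point of a closed convex set has a compact relative neighborhood, then homotheties show that all its bounded closed subsets are compact. By Baire's theorem, this applies to every nonempty $\sigma$-compact closed convex set. Clearly (b) implies (c). The rest of the proof has three steps.

**Step 1.** We show that (a) implies (b). Let $\{w_j\}$ be dense in $H$. By Lemma 2.1, the points $z_j=P_{Z(T)}w_j$ are measurable in $T$, and they are dense in $Z(T)$.

If $Fz_1=0$, put $\sigma(T)=z_1$. For the remaining $T$, Lemma 2.1(ii) shows that the bounded closed subsets of $Z(T)$ are compact. Hence a closed ball $D$ meets $Fix(T)$ if and only if
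$$\inf_j\bigl(\|Fz_j\|+\operatorname{dist}(z_j,D)\bigr)=0 .$$
This condition is measurable, and open sets are countable unions of closed balls. So Lemma 2.2(iii) applies.

**Step 2.** Assuming that (a) fails, we encode trees by pseudocontractions. We may suppose that $0\in C\subset H^+$ and that the face $\Phi=C\cap H_0$ is not $\sigma$-compact. By convexity, $\Phi$ is covered by the cones generated by the sets $\{z\in\Phi:\|z\|=1/k\}$, $k\ge1$. One of these sets is therefore not $\sigma$-compact. After scaling, Lemma 2.2(i) gives a closed set $E\subset\{z\in\Phi:\|z\|=1\}$ and a homeomorphism $\iota:\mathbb N^{\mathbb N}\to E$.

For each finite sequence $s$, choose an open $U_s\subset H_0$ such that $U_s\cap E$ is the image under $\iota$ of the sequences that extend $s$. Put $U_*=H_0\setminus E$.

Every open set is the positivity set of a series of functions $c(\rho^2-\|z-a\|^2)_+^2$, and the coefficients $c>0$ may be taken as small as we wish. So there are functions $\beta_s,\beta_*\ge0$, positive exactly on $U_s$ and $U_*$, whose suprema, gradient bounds and gradient Lipschitz constants have total sum at most 1. For $\tau\in Tr$, the function
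$$b_\tau=\beta_*+\sum_{s\notin\tau}\beta_s$$
is admissible, and its zero set is $\iota([\tau])$. Let $T^\tau=I-F_{b_\tau}/L_0$ on $C$. By Lemma 2.4, $(\tau,x)\mapsto T^\tau x$ is continuous and
$$Fix(T^\tau)=\iota([\tau]). \tag{3.1}$$

**Step 3.** We show that (c) fails in this situation. Let $\{x_n\}$ be a method. The mappings $(\tau,\omega)\mapsto x_n(T^\tau,\omega)$ are defined when $[\tau]\neq\emptyset$. By Lemma 2.2(ii), they extend to Borel mappings on $Tr\times[0,1]$.

Weak convergence means boundedness together with convergence of countably many coordinates. Hence the pairs $(\tau,\omega)$ for which the extended sequence converges weakly to a fixed point of $T^\tau$ form a Borel set. By Fubini's theorem, the set $B$ of trees for which this event has positive probability is Borel. By (3.1), $B$ omits every tree without infinite branches. Under (c), it would contain every tree with exactly one. This contradicts Lemma 2.2(iv). □

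**Corollary 3.3.** *Let $C$ be a closed half-space of $\ell^2$, the positive cone of $\ell^2$, or the set $\{x\in L^2[0,1]:|x|\le1\}$. Consider any iteration with Borel rules, possibly randomized and using exact resolvents. Then there is a Lipschitzian pseudocontractive $T:C\to H$ with a unique fixed point $p$ such that, almost surely, the iterates do not converge weakly to $p$.*

*Proof.* Each of these sets has an exposed face containing a bounded infinite separated sequence. □

From now on, $C$ is bounded with diameter $R>0$, and $T\in\mathcal P_1(C)$. Monotonicity gives
$$\langle\nu,x-p\rangle\le\|Fx+\nu\|\,\|x-p\|,\qquad x\in C,\ \nu\in N_C(x),\ p\in Fix(T). \tag{3.2}$$

**Theorem 3.4.** *Let $C$ be bounded. Then $Q_C(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if the following condition holds:*

(P) *for every $t>0$ there are $h>0$ and $M\in\mathbb N$ such that no cap of depth $h$ contains more than $M$ points at mutual distances at least $t$.*

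*Proof.* **Step 1.** We show that (P) is sufficient. Take $h$ and $M$ for $t=\varepsilon$. By Lemma 2.3, we find $x$ and $\nu$ with $\|Fx+\nu\|\le\min\{\varepsilon/2,\varepsilon h/(4R)\}$. If $\|Fx\|\le\varepsilon$, we are done.

Otherwise $\|\nu\|>\varepsilon/2$, and (3.2) puts $p$ in the cap of depth $h/2$ with direction $\nu/\|\nu\|$. From a fixed dense sequence of unit vectors, take the first one within $h/(2R)$ of this direction. Its cap of depth $h$ contains $p$. A maximal $\varepsilon$-separated subset of that cap has at most $M$ points. One of them is within $\varepsilon$ of $p$ and so has residual at most $\varepsilon$.

**Step 2.** Suppose that (P) fails for some $t$. We find a nearly regular simplex in a thin cap. Scale so that $R\le1$, and put
$$A=2/t\ge2,\qquad \eta=\frac1{L_1(A^2+1)}.$$
Fix $n\ge1$. Choose integers $M_0>\dots>M_{n+1}=1$ with $16(n+1)AM_k\le\sqrt{M_{k-1}}$, and set
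$$\Lambda=AM_0,\quad a_k=(16\Lambda)^{-k},\quad\mu=\min\{a_{n+1},\eta/2\},\quad h=\min\Bigl\{1,\frac{2\mu a_{n+1}}{\eta L_1}\Bigr\}.$$

There are caps of depth $h$ with arbitrarily many $t$-separated points. By Ramsey's theorem, one of them, with direction $v$, contains points $x_0,\dots,x_{M_0}$ whose squared mutual distances all lie in $[\ell^2,\ell^2+t^2/(4M_0)]$ for some $\ell\ge t$. The Gram matrix of the vectors $x_l-x_0$ differs entrywise by at most $t^2/(4M_0)$ from $\frac{\ell^2}2(I+\mathbf 1\mathbf 1^{\top})$. It is therefore at least $A^{-2}I$.

Let $u_1,\dots,u_{M_0}$ be the dual basis in their span, and put $s_l(x)=\langle u_l,x-x_0\rangle$. Then
$$s_l(x_k)=\delta_{lk},\qquad\|u_l\|\le A,\qquad\sum_l s_l(x)^2\le A^2\quad(x\in C).$$

**Step 3.** We hide a fixed point at a random vertex. Let $I_0=\{1,\dots,M_0\}$, and let $I_k$ be a uniformly chosen subset of $I_{k-1}$ of size $M_k$. Write $I_{n+1}=\{i\}$, and define
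$$f_k=a_k\Bigl(\tfrac12-\sum_{l\in I_k}s_l\Bigr)\ \ (1\le k\le n),\qquad f_{n+1}=a_{n+1}(1-s_i),\qquad f=\max_kf_k .$$
Each $f_k$ is $\frac1{16}$-Lipschitzian. The mapping $G=I-\operatorname{prox}_{\mu f}$ is monotone and 1-Lipschitzian, and $\|Gx\|\le\mu<a_n$. Since local minimizers of convex functions are global, $Gx$ is determined by $f$ on the ball of radius $a_n$ about $x$.

Put $w(x)=\langle v,x_i-x\rangle$, so that $w\ge-h$ on $C$. Define
$$\widehat F=G+2\mu a_{n+1}(s_i-\tfrac12)_+u_i+\eta\bigl[W_1(s_i,w)u_i-W_2(s_i,w)v\bigr].$$
The part after $G$ is $\eta$ times the pullback, under the affine mapping $(s_i,w)$, of the mapping in Lemma 2.5(ii) with $\beta=2\mu a_{n+1}/\eta\ge L_1h$. Hence $\widehat F$ is monotone on $C$. Its Lipschitz constant is at most $1+2\mu a_{n+1}A^2+\eta L_1(A^2+1)\le3$.

At $x_i$ we have $f_{n+1}=0$ and $f_k\le-a_n/2$ for $k\le n$. So $f=f_{n+1}$ within distance $a_n$ of $x_i$. Thus $Gx_i=-\mu a_{n+1}u_i$ and $\widehat Fx_i=0$.

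**Step 4.** We apply Lemma 2.6 with $\xi_j=I_j$ and
$$B_j=\Bigl\{x\in C:\sum_{l\in I_j}|s_l(x)|\le\tfrac14\Bigr\}.$$
Given $I_1,\dots,I_{j-1}$, the sum has mean at most $AM_j/\sqrt{M_{j-1}}$. So condition (ii) follows from Markov's inequality.

On $B_j$ we have $s_i\le\frac14$. Hence $\widehat F=G-\eta v$ and $\|\widehat F\|\ge\eta/2$ there. If $j\le n$ and $x\in B_j$, then
$$f_j(x)\ge a_j/4,\qquad f_k(x)\le2\Lambda a_{j+1}=a_j/8\quad(k>j).$$
Thus $f=\max_{k\le j}f_k$ within distance $a_n$ of $x$, which gives condition (i).

With $F=\widehat F/3$ we conclude that $Q_C(\eta/7)>n$. Since $\eta$ does not depend on $n$, $Q_C(\eta/7)=\infty$. □

We now introduce an explicit algorithm. Choose $x_0\in C$ and, as long as $\|x_k-Tx_k\|>\varepsilon$, set
$$(x_{k+1},\nu_{k+1})=\mathcal A(x_k,r_{k+1}),\qquad r_k=2^{-k}R. \tag{3.3}$$
Its cost is governed by the nondecreasing function
$$\theta_p(t)=\inf\Bigl\{\frac{\langle u,x-p\rangle}{\|x-p\|}:\ x\in C,\ \|x-p\|\ge t,\ u\in N_C(x),\ \|u\|=1\Bigr\}\in[0,1],$$
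where $\inf\emptyset=1$. The algorithm does not need to know $\theta_p$.

**Theorem 3.5.** *Let $C$ have diameter $R<\infty$, and let $T\in\mathcal P_1(C)$, $p\in Fix(T)$ and $0<\varepsilon\le R$. The number of evaluations made by algorithm (3.3) is at most*
$$\frac c\varepsilon\int_{\varepsilon/2}^R\frac{dt}{\theta_p(t)}, \tag{3.4}$$
*where $c$ is absolute. In particular, the algorithm stops whenever the integral is finite.*

*Proof.* Let $k$ be an index at which the algorithm does not stop. Then $D_k:=\|x_k-p\|>\varepsilon$. We claim that $\theta_p(D_k)\le2r_k/\varepsilon$. This is trivial if $r_k\ge\varepsilon/2$. Otherwise $k\ge1$ and $\|\nu_k\|>\varepsilon/2$, and the claim follows from (3.2). Consequently,
$$\frac{D_k}2\le D_k-\frac\varepsilon2\le\int_{\varepsilon/2}^R\mathbf 1\{r_k\ge\varepsilon\theta_p(t)/2\}\,dt .$$
Dividing by $r_k$ and summing a geometric series, we obtain
$$\sum_k\frac{D_k}{r_k}\le\frac8\varepsilon\int_{\varepsilon/2}^R\frac{dt}{\theta_p(t)} .$$
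By Lemma 2.3, step $k$ costs $O(1+D_k/r_k)$. We have $D_k/r_k\ge1$ except for at most $R/\varepsilon$ indices. Since the integral is at least $R/2$, (3.4) follows. □

**Theorem 3.6.** *Let $H$ be infinite-dimensional and let $\varepsilon$ be sufficiently small.*

(i) *If $C$ is the closed unit ball, then $Q_C(\varepsilon)\asymp\varepsilon^{-1}\log(1/\varepsilon)$.*

(ii) *If $C=\{(z,y):\|z\|^q+|y|^q\le1\}$ with $q>2$, then $Q_C(\varepsilon)\asymp\varepsilon^{1-q}$, with constants depending on $q$.*

(iii) *Let $C=\{(z,y):\|z\|\le2,\ 0\le y\le2\}$ and $0<\rho\le1$. For the mappings in $\mathcal P_1(C)$ that have a fixed point at distance at least $\rho$ from the boundary, the optimal number of evaluations is $\asymp1/(\rho\varepsilon)$.*

*In each case algorithm (3.3) attains the optimal order.*

*Proof.* **Step 1.** We deduce the upper bounds from (3.4). In (i), $\langle x,x-p\rangle\ge\frac12\|x-p\|^2$ when $\|x\|=1$, so $\theta_p(t)\ge t/2$.

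In (ii), we apply Clarkson's inequality
$$\Bigl\|\frac{z+z'}2\Bigr\|^q+\Bigl\|\frac{z-z'}2\Bigr\|^q\le\frac{\|z\|^q+\|z'\|^q}2$$
in both components. It shows that $C$ contains the ball of radius $\delta=(\|x-p\|/3)^q/q$ about $(x+p)/2$. Hence $\langle u,x-p\rangle\ge2\delta$ for each unit normal $u$ at $x$, and $\theta_p(t)\ge c_qt^{q-1}$.

In (iii), $\langle u,x-p\rangle\ge\rho$, so $\theta_p\ge\rho/R$.

**Step 2.** We construct a random shift on $X$, where $X$ is $H$ or $H_0$. Let $0<\kappa\le\frac14$ and $n\ge0$. Put
$$\lambda=\frac{1-\kappa}{1+\kappa}\ge e^{-3\kappa},\qquad p_k=\sqrt{1-\lambda^2}\,\lambda^{k-1}\quad(k\ge1).$$
Split an orthonormal sequence into finite blocks of sizes $M_k$. Choose $v_k$ uniformly from the $k$th block, independently for different $k$. Define
$$p=\sum_kp_kv_k,\qquad s(x)=\lambda^{-2n}\sum_{k>n}p_k\langle x,v_k\rangle,$$
$$Sx=(1+\kappa)p_1v_1+\sum_k(\langle x,v_k\rangle-\kappa p_k)_+v_{k+1}.$$
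Then $S$ is nonexpansive, and
$$\|p\|=1,\qquad Sp=(1+\kappa)p,\qquad s(p)=1,\qquad\|\nabla s\|=\lambda^{-n}\le e^{3\kappa n}.$$

Let $X_j=\{x:\langle x,v_k\rangle\le\kappa p_k\text{ for all }k\ge j\}$. On $X_j$ the formula for $S$ involves only $v_1,\dots,v_j$. Also $s\le\kappa<\frac12$ on $X_j$ for $j\le n+1$. By Bessel's inequality,
$$\mathbb P(x\notin X_j\mid v_1,\dots,v_{j-1})\le\sum_k\frac{\|x\|^2}{\kappa^2p_k^2M_k}.$$
We take the $M_k$ so large that this is at most $1/(4(n+1))$ on the bounded set under consideration.

**Step 3.** We prove the lower bound in (i). Take $X=H$, $\kappa=27\varepsilon$ and $n=\lfloor\log(1/\kappa)/(6\kappa)\rfloor$. Then $\|\nabla s\|^2\le1/\kappa$. Put
$$a=(2s-1)_+^2,\qquad g(x)=\tfrac12(\|x\|^2-1),\qquad V=a\nabla g-g\nabla a .$$
The functions $a$ and $g$ are convex, and $a\ge0\ge g$ on $C$. Hence
$$\langle Vx,x'-x\rangle\le a(x)g(x')-g(x)a(x'),\qquad x,x'\in C.$$
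The right side is antisymmetric in $x$ and $x'$, so $V$ is monotone on $C$.

On $C$ we have $a\le4/\kappa$ and $\|\nabla a\|\le8/\kappa$, and $\nabla a$ is $(8/\kappa)$-Lipschitzian. So $V$ is $(24/\kappa)$-Lipschitzian. Thus
$$\widehat F=I-S+\kappa V$$
is monotone and 26-Lipschitzian, and $\widehat Fp=-\kappa p+\kappa p=0$.

On $B_j=C\cap X_j$, $j\le n+1$, we have $\widehat F=I-S$. Dropping the positive parts in $S$ gives $\langle Sx,p\rangle\ge1+\kappa+\lambda(\langle x,p\rangle-1)$. Therefore
$$\langle Sx-x,p\rangle\ge\kappa+(1-\lambda)(1-\langle x,p\rangle)\ge\kappa,\qquad x\in C .$$
Lemma 2.6, with $F=\widehat F/26$ and $\xi_j=v_j$, gives $Q_C(\varepsilon)>n$.

**Step 4.** Suppose that $C\subset H^+$ is bounded and contains the sphere $\{(z,h):\|z\|=t\}$, where $0<h\le t$. We show that
$$Q_C(\varepsilon)\ge\frac{t^2}{96L_1\varepsilon h}\qquad\text{for }\varepsilon\le\frac t{64L_1}, \tag{3.5}$$
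even for mappings that have a fixed point on this sphere.

Scale so that $t=1$. Take $X=H_0$, $\eta=4\varepsilon$, $\kappa=4L_1\eta h\le\frac14$ and $n=\lfloor1/(6\kappa)\rfloor$. Then $\|\nabla s\|\le2$. Define
$$\widehat F(z,y)=\bigl((1+\kappa)z-Sz+\eta W_1(s(z),y-h)\nabla s,\ \ \eta W_2(s(z),y-h)\bigr).$$
By Lemma 2.5(ii), for $x=(z,y)$ and $x'=(z',y')$ in $C$,
$$\langle\widehat Fx-\widehat Fx',x-x'\rangle\ge\kappa\|z-z'\|^2-\eta L_1h\,|s(z)-s(z')|^2\ge0 .$$
Moreover, $\widehat F$ is 3-Lipschitzian and vanishes at $(p,h)$. On $B_j=\{(z,y)\in C:z\in X_j\}$ it equals $((1+\kappa)z-Sz,\eta)$, whose norm is at least $4\varepsilon$. Lemma 2.6 with $F=\widehat F/3$ gives $Q_C(\varepsilon)\ge n+1$, and (3.5) follows.

For (ii), translate $C$ by $(0,1)$ and take $t=64L_1\varepsilon$ and $h=t^q$. For (iii), take $t=1$ and $h=\rho$. □

On a polytope the integral (3.4) can be infinite, and a different algorithm is needed.

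**Theorem 3.7.** *Let $C\subset\mathbb R^d$, $d\ge3$, be compact and convex with nonempty interior. Then, as $\varepsilon\to0$,*
$$Q_C(\varepsilon)=O\bigl(\varepsilon^{-(d-2)/2}\log(1/\varepsilon)\bigr).$$
*If $C$ has a face of dimension $d-1$, then also $Q_C(\varepsilon)\ge c\,\varepsilon^{-(d-2)/2}$ for small $\varepsilon$. The constants depend only on $C$.*

*Proof.* **Step 1.** We prove the lower bound. We may assume that $C\subset H^+$ and that $C$ contains the unit sphere of $H_0$. Let $\delta^2=17L_0\varepsilon$. Choose $a$ uniformly from a $2\delta$-separated subset of this sphere with $M\ge c\delta^{-(d-2)}$ points. The function
$$b(z)=\frac{\delta^2}8\Bigl(1-\bigl(1-\delta^{-2}\|z-a\|^2\bigr)_+^2\Bigr)$$
is admissible and vanishes at $a$. By Lemma 2.4, where $\|z-a\|\ge\delta$ the value of $F_b/L_0$ does not depend on $a$ and has norm greater than $\varepsilon$. A given point lies outside this region with probability at most $1/M$. So Lemma 2.6 applies with $n+1=\lfloor M/4\rfloor$, with $\xi_1,\dots,\xi_n$ constant and $\xi_{n+1}=a$.

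For the upper bound, scale so that $R\le1$. Then $\|F\|\le1$ on $C$. It suffices to reach a residual $O(\varepsilon)$. Put $r=\varepsilon^{-2}$ and fix $p\in Fix(T)$.

**Step 2.** Let $\operatorname{dist}(w,C)\le2$. We show that $z=T_rw$ can be approximated within $\varepsilon^2$ in $O(\log(1/\varepsilon))$ evaluations.

Let $G$ and $\Gamma$ be as in Lemma 2.1. Starting from $C$, repeatedly take the centroid $y_k$ of the current body and keep the part where $\langle Gy_k,\cdot-y_k\rangle\le0$. If $Gy_k=0$, then $y_k=z$. Otherwise Grünbaum's inequality [11] says that at most the fraction $1-1/e$ of the volume remains.

Let $\delta=\varepsilon^7$. As long as all $\|y_k-z\|\ge\delta$, we have $\langle Gy_k,y_k-z\rangle\ge\delta^2$. Since $\|G\|\le r+3$, the body then still contains $z+\frac{\delta^2}{r+3}(C-z)$. So one of the first $O(\log(1/\varepsilon))$ centroids is within $\delta$ of $z$. The function $\Gamma$ is $O(r)$-Lipschitzian. By (2.1), the centroid with the least value of $\Gamma$ is within $O(\sqrt{r\delta})\le\varepsilon^2$ of $z$.

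**Step 3.** We show that these resolvent values lie near a known hyperplane. By (1.3), each such $z$ satisfies
$$\langle Fz,z-y\rangle\le3\varepsilon^2,\quad\forall y\in C. \tag{3.6}$$
Its approximation satisfies the same inequality with $5\varepsilon^2$. Compute one such approximation and move the origin to it. If $\|F0\|\le\varepsilon$, we are done. Otherwise let $u=F0/\|F0\|$. For each $z$ as above, including $p=T_rp$, we have $-5\varepsilon^2\le\langle F0,z\rangle\le\langle Fz,z\rangle\le3\varepsilon^2$. Hence
$$|\langle u,z\rangle|\le5\varepsilon. \tag{3.7}$$

**Step 4.** Let $\Sigma$ be the sphere of radius 2 in $u^\perp$. Let $\{w_j\}$ be a $\sqrt\varepsilon$-net of $\Sigma$ with $O(\varepsilon^{-(d-2)/2})$ points, and put $z_j=T_rw_j$. We show that $\operatorname{dist}(p,\operatorname{conv}\{z_j\})=O(\varepsilon)$.

Take a continuous partition of unity $\{\varphi_j\}$ on $\Sigma$, with $\varphi_j$ supported within $2\sqrt\varepsilon$ of $w_j$. Let $\Pi$ be the projection onto $u^\perp$. For $w\in\Sigma$ put
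$$\bar w=\sum_j\varphi_j(w)w_j,\qquad\bar z=\sum_j\varphi_j(w)z_j,\qquad m(w)=\bar w-\Pi\bar z .$$
Then $\|m(w)-w\|\le\frac32$. So $m/\|m\|$ is homotopic to $w\mapsto w/2$, and hence maps $\Sigma$ onto the unit sphere of $u^\perp$. Given a unit vector $v\in u^\perp$, choose $w$ with $m(w)=\tau v$, where $\tau\ge\frac12$.

Firm nonexpansivity gives $\langle w_j-z_j,z_j-p\rangle\ge0$. Over the indices with $\varphi_j(w)>0$, both $z_j$ and $w_j-z_j$ vary by at most $4\sqrt\varepsilon$. Averaging therefore gives
$$\langle\bar w-\bar z,\bar z-p\rangle\ge-16\varepsilon .$$
Since $\bar w-\bar z=\tau v-\langle u,\bar z\rangle u$, it follows from (3.7) that $\max_j\langle v,z_j-p\rangle\ge-O(\varepsilon)$. As $v$ was arbitrary, the separation theorem shows that $\Pi p$ is within $O(\varepsilon)$ of $\operatorname{conv}\{\Pi z_j\}$. Together with (3.7), this proves the claim.

**Step 5.** We show that $\min_j\|Fz_j\|=O(\varepsilon)$. Choose a convex combination $z^*=\sum_j\lambda_jz_j$ within $O(\varepsilon)$ of $p$. Let $C$ contain the ball with center $c_0$ and radius $\rho$, and put $y=z^*+\varepsilon(c_0-z^*)\in C$. Applying (3.6) on this ball gives $\langle Fz_j,c_0-z_j\rangle\ge\rho\|Fz_j\|-3\varepsilon^2$. By monotonicity and (3.6),
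$$\langle Fy,y-z_j\rangle\ge(1-\varepsilon)\langle Fz_j,z^*-z_j\rangle+\varepsilon\langle Fz_j,c_0-z_j\rangle\ge\varepsilon\rho\|Fz_j\|-3\varepsilon^2 .$$
The average of the left side with weights $\lambda_j$ is $\varepsilon\langle Fy,c_0-z^*\rangle\le\varepsilon\|y-p\|=O(\varepsilon^2)$. This proves the claim.

The algorithm approximates every $z_j$ by Step 2 and returns the approximation with the least residual. □

**Remark 3.8.** 1) Inequality (3.14) of [12] says that the weak cluster point $q$ lies in $Z(T)$. The substitution $v=Tq$ that follows it requires $Tq\in C$. For strictly convex $C$ and $Fix(T)\neq\emptyset$, Theorem 3.1 supplies this step, and also parts (iii) and (iv) of [12, Lemma 2.6]. On the sets of Corollary 3.3, no change of algorithm can restore the conclusion.

2) If $T$ is weakly inward, then $\langle Fx,\nu\rangle\ge0$ for $\nu\in N_C(x)$, so $\|Fx\|\le\|Fx+\nu\|$. Lemma 2.3 then gives the cost $O(1+R/\varepsilon)$ on every bounded $C$. By Theorem 3.6(i), dropping the boundary condition raises this order even on the ball.

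3) Strict convexity and (P) are independent. Polytopes satisfy (P). For $1<s<2$, the unit ball of $\ell^s$ is a strictly convex subset of $\ell^2$ that violates (P). Indeed, it contains all the coordinate vectors $e_k$, and its width in the direction $m^{-1/2}(e_1+\dots+e_m)$ tends to $0$.

**Remark 3.9.** The selection in Theorem 3.2(b) may use infinitely many values of $T$. It shows that the hypothesis of the impossibility result is exact for measurable methods; we do not claim that it is the limit of an algorithm. We do not know whether the logarithm in Theorem 3.7 is necessary.
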